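# Two Scatter Matrices and the Order of Independent Components

Claude

*Autonomous unpublished manuscript*

**Abstract:** Independent components found with two scatter matrices come in an order, which is commonly read as the order of their marginal kurtosis. We ask whether the order of two components is determined by their own distributions. Consider the covariance matrix paired with a symmetrized one-step M-functional whose weight $w$ has $tw(t)$ polynomially bounded. In a fixed dimension $p\ge3$, the answer is yes exactly when $w$ is a polynomial of degree at most two, or a constant plus a multiple of a decreasing exponential. If $w$ is not an exponential polynomial, as for the spatial Kendall's tau, then an order may be prescribed separately on every subset of $n$ sources, with ties allowed. All these orders are realized together by symmetric log-concave sources arbitrarily close to normal. For exponential polynomials this fails when $n$ is large. In a fixed dimension, arbitrary strict orders also arise when the covariance matrix is paired with a symmetrized Huber, $t$ or Dümbgen M-functional.

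**Keywords:** Independence Property, Invariant Coordinate Selection, Kurtosis, M-Functional, Spatial Kendall's Tau, Symmetrization, Voting Paradox.

## 1 Introduction

Suppose that a $p$-variate observation is generated by
$$\mathbf x=\mathbf A\mathbf z+\mathbf b,$$
where $\mathbf A$ is nonsingular and the components of $\mathbf z$, the *sources*, are independent. Let $\mathbf S_1$ and $\mathbf S_2$ be scatter matrices that are diagonal at $\mathbf z$. The eigenvalues of $\mathbf S_1(\mathbf x)^{-1}\mathbf S_2(\mathbf x)$ are then
$$d_j=[\mathbf S_2(\mathbf z)]_{jj}\big/[\mathbf S_1(\mathbf z)]_{jj},\qquad j=1,\dots,p.$$
Oja, Sirkiä, and Eriksson (2006) showed that the sources can be recovered when these numbers are distinct. They also showed that a scatter matrix applied to pairwise differences is always diagonal at $\mathbf z$. They sort the sources by $d_j$ and describe the result as an ordering by marginal kurtosis. Their first example ranks a uniform, a normal and an exponential source in this way, using the covariance matrix and the spatial Kendall's tau.

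For the fourth-moment method FOBI (Cardoso, 1989), this description is exact. In general, however, $d_j$ depends on the whole vector $\mathbf z$. *Can a third source change the order of the first two?* The question matters because the order is used to label and select components, and because ties decide whether the method works.

We first pair the covariance matrix with a symmetrized one-step M-functional, as in both examples of Oja et al. (2006). Under a polynomial growth condition on the weight, there are three cases.

1. For quadratic weights, and for a constant plus one decreasing exponential, the order in each dimension is given by a score of the marginal distribution.
2. For all other exponential polynomials, a third source can reverse the order of two sources. Some patterns of orders are nevertheless impossible.
3. For every remaining weight, every pattern is possible. The orders on the different subsets of a family of sources need have no relation to each other.

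Kendall's tau belongs to the third case. With it, source 1 may precede 2, source 2 may precede 3, and source 3 may precede 1 in the three bivariate analyses. The trivariate analysis may at the same time give any order we choose, or fail to separate anything.

Section 2 develops a calculus for sources near the normal. Section 3 proves the classification, treats fully iterated M-functionals in a fixed dimension, and discusses earlier work. Section 4 has two examples. Throughout, $N$ is a standard normal variable with density $\varphi$, $\chi^2_q$ is a chi-squared variable, and $He_k$ are the monic Hermite polynomials. A prime denotes the transpose of a vector or the derivative of a function.

## 2 Weighted Scatter Matrices near the Normal Model

### 2.1 Definitions

A *source* is a random variable with a density, mean zero, variance one and finite moments of all orders. A *weight* is a measurable function $w\ge0$ on $(0,\infty)$, not almost everywhere zero, such that
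$$t\,|w(t)|\le C(1+t)^m \tag{1}$$
for some $C$ and $m$. Weights that agree almost everywhere are identified. An *exponential polynomial* is a finite linear combination of functions $t^ke^{-ct}$, with $k\ge0$ an integer and $c$ complex.

Let $\mathbf x_1$ and $\mathbf x_2$ be independent copies of $\mathbf x$, and put $\mathbf y=(\mathbf x_1-\mathbf x_2)/\sqrt2$. The symmetrized one-step M-functional with weight $w$ is
$$\mathbf S_w(\mathbf x)=\mathrm E\left[w\big(\mathbf y'\operatorname{cov}(\mathbf x)^{-1}\mathbf y\big)\,\mathbf y\mathbf y'\right].$$
The choice $w(t)=1/t$ gives the spatial Kendall's tau of the whitened data (Visuri et al., 2000). The choice $w(t)=t$ is equivalent to FOBI, and $w(t)=e^{-ct}$ gives, up to a factor, the matrix of Caussinus and Ruiz-Gazen (1993).

Except in Section 3.3, we take $\mathbf S_1=\operatorname{cov}$ and $\mathbf S_2=\mathbf S_w$. By affine equivariance we may assume that $\mathbf x=\mathbf z$. With $U_j=y_j^2$ we then have $\mathrm EU_j=1$ and
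$$d_j(\mathbf z)=\mathrm E\left[w(U_1+\dots+U_p)\,U_j\right]. \tag{2}$$
When all sources are normal, every $d_j$ equals $\delta_p=\mathrm E\,w(\chi^2_{p+2})$.

**Definition 1** *The order is marginal in dimension $p$ if the sign of $d_1(\mathbf z)-d_2(\mathbf z)$ depends only on the distributions of $z_1$ and $z_2$.*

We shall also use
$$L_j(s)=\mathrm E\,e^{-sU_j},\qquad \kappa_j(s)=-L_j'(s)/L_j(s).$$

### 2.2 Polynomial Sources

A *polynomial source* has density $\varphi(1+a)$, where $a=\sum_{k\ge2}\alpha_kHe_{2k}$ is a finite sum. It is symmetric. We call it *$\varepsilon$-close* if its density is positive and log-concave and $\mathrm E\,a(N)^2<\varepsilon$.

The characteristic function of such a source is $e^{-t^2/2}\{1+\sum_k\alpha_k(-t^2)^k\}$. Its scaled difference $y$ therefore has density $\varphi(1+\sum_k\beta_kHe_{2k})$, where
$$\beta_k=2^{1-k}\alpha_k+2^{-k}\sum_{i+j=k}\alpha_i\alpha_j .$$
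Put $\xi=(1+2s)^{-1}$. Since $\mathrm E[e^{-sN^2}He_{2k}(N)]=\xi^{1/2}(2k-1)!!\,(\xi-1)^k$, we obtain
$$\mathrm E\,e^{-sy^2}=\xi^{1/2}\{1+u(\xi)\},\qquad u(\xi)=\sum_{k\ge2}(2k-1)!!\,\beta_k(\xi-1)^k .$$
We call $u$ the *symbol* of the source. It lies in the ideal $V=(\xi-1)^2\,\mathbb R[\xi]$, and the normal source has symbol zero.

We may write $u=\mathcal La+\mathcal Q(a)$, where $\mathcal Q$ is a homogeneous quadratic map into $V$ and $\mathcal L$ is a linear bijection onto $V$. The map $\mathcal L$ halves the degree and preserves the sign of the leading coefficient.

For $q\ge4$, define a linear functional $\Lambda_q=\Lambda_q^w$ on $\mathbb R[\xi]$ by
$$\Lambda_q(\xi^i)=\mathrm E\,w(\chi^2_{q+2i}).$$
The Laplace transform of $\chi^2_q$ is $\xi^{q/2}$. For a polynomial source with symbol $u_j$,
$$-L_j'(s)=\xi^{3/2}(1+u_j)+2\xi^{5/2}u_j',$$
where $u_j'=du_j/d\xi$. Thus (2) is the integral of $w$ against a finite signed combination of chi-squared laws, and
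$$d_j(\mathbf z)=\Lambda_{p+2}\Big(\prod_{l}(1+u_l)\Big)+2\Lambda_{p+4}\Big(u_j'\prod_{l\ne j}(1+u_l)\Big). \tag{3}$$

Not every element of $V$ is a symbol. The first lemma shows that finitely many linear conditions can still be met exactly.

**Lemma 1** *Let $\Psi:V\to\mathbb R^r$ be linear, and let $v\in V$ have a positive leading coefficient. Suppose that $\Psi$ maps the elements of $V$ of degree less than $\deg v$ onto $\Psi(V)$. Then, for every $\varepsilon>0$ and all small $\tau>0$, there is an $\varepsilon$-close source whose symbol $u_\tau$ satisfies*
$$\Psi(u_\tau)=\tau\Psi(v),\qquad \deg u_\tau\le2\deg v,$$
*and $u_\tau/\tau\to v$ as $\tau\to0$.*

**Proof** Choose a subspace $W\subset V$, consisting of polynomials of degree less than $\deg v$, that $\Psi$ maps bijectively onto $\Psi(V)$. Put $a=\mathcal L^{-1}(\tau v+h)$ with $h\in W$. The required equation is
$$\Psi(h)+\Psi(\mathcal Q(a))=0.$$
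By the implicit function theorem it has a solution $h=O(\tau^2)$. Hence $u_\tau/\tau\to v$. Also $a/\tau\to\mathcal L^{-1}v$, with a fixed even degree and a fixed positive leading coefficient.

It follows that there is a $z_0$, independent of small $\tau$, such that $a>0$ and $a''<a$ for $|z|>z_0$. On $[-z_0,z_0]$, both $a$ and $a''$ tend to zero uniformly. For small $\tau$ we therefore have $1+a>0$ and
$$\{\log(1+a)\}''\le a''/(1+a)<1$$
everywhere. So $\varphi(1+a)$ is a positive log-concave density, and $\mathrm E\,a(N)^2=O(\tau^2)$. *Q.E.D.*

### 2.3 Degenerate Functionals

The linear functionals on $\mathbb R[\xi]$ form an $\mathbb R[\xi]$-module under $(g\Theta)(h)=\Theta(gh)$. We call $\Theta$ *degenerate* if $g\Theta=0$ for some nonzero polynomial $g$. The degenerate functionals form the torsion submodule.

**Lemma 2** *Let $w$ be a real measurable function satisfying (1).*

*(a) If $g\Lambda_q=0$ with $g\neq0$, then $w$ is a linear combination of functions $t^ke^{-ct}$ for which $1/(1+2c)$ is a root of $g$ of multiplicity greater than $k$.*

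*(b) If $w$ is not an exponential polynomial, then no nontrivial real linear combination of $\Lambda_4,\Lambda_5,\dots$ is degenerate.*

**Proof** Suppose that $f$ satisfies (1) and $\mathrm Ef(\chi^2_{q+2i})=0$ for all $i\ge0$. Then all derivatives of the Laplace transform of $f(t)t^{q/2-1}$ vanish at $1/2$, so $f=0$ almost everywhere.

Define $Tf(t)=\mathrm Ef(t+\chi^2_1)$. This operator preserves (1). We have
$$T^2f(t)=\tfrac12e^{t/2}\int_t^\infty f(s)e^{-s/2}\,ds,$$
so that $(1-2\partial)T^2f=f$ in the sense of distributions, where $\partial=d/dt$.

(a) The first observation gives $g(T^2)w=0$. Let $r=\deg g$, $f=T^{2r}w$ and $g^*(\zeta)=\zeta^rg(1/\zeta)$. Then $g^*(1-2\partial)f=0$. This is a linear differential equation with constant coefficients, and its solution space is spanned by the functions in the statement. That space also contains $w=(1-2\partial)^rf$.

(b) Suppose that $g\sum_qb_q\Lambda_q=0$, with $g\ne0$ and $B(\zeta)=\sum_qb_q\zeta^{q-4}\neq0$. The first observation gives $B(T)g(T^2)w=0$. Now apply $B(-T)$. Since $B(\zeta)B(-\zeta)$ is a nonzero polynomial in $\zeta^2$, a nonzero polynomial in $T^2$ annihilates $w$. As in (a), $w$ is an exponential polynomial. *Q.E.D.*

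## 3 The Order of the Independent Components

### 3.1 When Is the Order Marginal?

**Theorem 1** *Let $p\ge3$ and let $w$ be a weight. The order given by $\operatorname{cov}$ and $\mathbf S_w$ is marginal in dimension $p$ if and only if*
$$w(t)=c_0+c_1t+c_2t^2\qquad\text{or}\qquad w(t)=c_0+c_1e^{-ct},\quad c>0. \tag{4}$$
*For every other weight and every $\varepsilon>0$, there are $\varepsilon$-close sources $z_1$ and $\tilde z_3$ such that $d_1>d_2$ when $z_2,\dots,z_p$ are normal, but $d_1<d_2$ after $z_3$ is replaced by $\tilde z_3$.*

**Proof** For a quadratic weight, expanding (2) gives
$$d_j=C(\mathbf z)+c_1\mathrm EU_j^2+c_2\{\mathrm EU_j^3+(2p-3)\,\mathrm EU_j^2\},$$
where $C(\mathbf z)$ does not depend on $j$. For an exponential weight,
$$d_j=c_0+c_1\kappa_j(c)\prod_lL_l(c).$$
In both cases the order is marginal.

Now suppose that $w$ is not of the form (4), and write $\Theta=\Lambda_{p+4}$. If $z_1$ and $z_3$ are polynomial sources and all the others are normal, (3) gives
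$$d_1-d_2=2\Theta\big(u_1'(1+u_3)\big). \tag{5}$$
We claim that, for some $u\in V$, the functionals $v\mapsto\Theta(v')$ and $v\mapsto\Theta(v'u)$ are linearly independent on $V$.

The derivatives of the elements of $V$ are exactly the multiples of $\xi-1$. Put $\tilde\Theta=(\xi-1)\Theta$. This functional is nonzero, since otherwise $w$ would be constant by Lemma 2(a). If the claim is false, then $u\tilde\Theta$ is a real multiple of $\tilde\Theta$ for every $u\in V$. In particular,
$$(\xi-1)^2\tilde\Theta=b_2\tilde\Theta,\qquad(\xi-1)^3\tilde\Theta=b_3\tilde\Theta$$
for some real $b_2$ and $b_3$. There are two cases.

- If $b_2=0$, then $(\xi-1)^3\Theta=0$. By Lemma 2(a), $w$ is a polynomial of degree at most two.
- If $b_2\ne0$, then $(\xi-1)\tilde\Theta=(b_3/b_2)\tilde\Theta$, and $(b_3/b_2)^2=b_2\neq0$. So $(\xi-1)(\xi-\xi_0)\Theta=0$ for a real $\xi_0\ne1$. By Lemma 2(a), $w=c_0+c_1e^{-ct}$ with $c$ real and nonzero. Condition (1) forces $c>0$ or $c_1=0$.

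Both cases contradict the assumption, and the claim follows.

Changing the sign of $u$ if necessary, we may assume that its leading coefficient is positive. Lemma 1 with $\Psi=0$ gives an $\varepsilon$-close source $\tilde z_3$ whose symbol $u_3$, after rescaling, is as near to $u$ as we wish. We can therefore arrange that
$$\Psi(v)=\big(\Theta(v'),\ \Theta(v'(1+u_3))\big)$$
maps $V$ onto $\mathbb R^2$. Choose $v$ of high degree, with a positive leading coefficient, such that $\Psi(v)=(1,-1)$. This is possible because $\Psi$ is already onto on polynomials of lower degree. A second application of Lemma 1 gives $z_1$ with $\Psi(u_1)=(\tau,-\tau)$, and (5) completes the proof. *Q.E.D.*

When $c_2\neq0$, the marginal score for the quadratic weight involves $p$. The scores for the affine and exponential weights are the same in all dimensions.

### 3.2 Prescribing the Orders

Let $z_1,\dots,z_n$ be independent sources. For $I\subset\{1,\dots,n\}$, let $\mathbf z_I$ be the subvector indexed by $I$. For polynomial sources, write $u_J=\prod_{l\in J}u_l$, with $u_\emptyset=1$.

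Expanding (3) gives one term for each subset $J$ of the sources present. The next lemma allows us to control all these terms together.

**Lemma 3** *Let $\mathcal E$ be a finite-dimensional real space of linear functionals on $\mathbb R[\xi]$. For each nonempty $J\subset\{1,\dots,n\}$ and $j\in J$, let $\lambda_{J,j}$ be a linear form on $\mathcal E$ that vanishes on its degenerate elements. Assume that $\sum_{j\in J}\lambda_{J,j}=0$ for every $J$.*

*Then, for every $\varepsilon>0$, there are $\varepsilon$-close sources $z_1,\dots,z_n$, non-normal and with distinct laws, and numbers $\tau_1,\dots,\tau_n\in(0,\varepsilon)$, such that*
$$\Theta(u_J)=0,\qquad\Theta(u_j'\,u_{J\setminus j})=\tau_{\max J}\,\lambda_{J,j}(\Theta) \tag{6}$$
*for all $\Theta\in\mathcal E$, all nonempty $J$ and all $j\in J$.*

**Proof** For $\Theta\in\mathcal E$ put $\Theta^*(h)=\Theta(h')$. Let $\mathcal E^+$ be the real span of all $\Theta$ and $\Theta^*$, and let $\mathcal M$ be the $\mathbb R[\xi]$-module that it generates. A finitely generated torsion-free module over $\mathbb R[\xi]$ is free. Hence there is an $\mathbb R[\xi]$-linear map
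$$\pi:\mathcal M\to\mathbb R[\xi]^r$$
whose kernel consists exactly of the degenerate elements of $\mathcal M$. Let $F_0$ be the finite-dimensional real space spanned by $1$ and the coordinates of all $\pi(\Theta)$ with $\Theta\in\mathcal E^+$.

We choose the sources one at a time. At step $m$ we arrange (6) for the sets with $\max J=m$, and we also arrange that the sum
$$F_m=F_{m-1}+u_mF_{m-1}+u_m'F_{m-1} \tag{7}$$
is direct, with $u_m'\ne0$. This implies that $u_m$ is nonzero and differs from all earlier symbols.

Suppose that steps $1,\dots,m-1$ are complete. By repeated use of (7), the following holds: if
$$\sum_K\Big\{u_Kf_K+\sum_{j\in K}u_j'u_{K\setminus j}\,f_{K,j}\Big\}=0,\qquad f_K,f_{K,j}\in F_0, \tag{8}$$
where $K$ runs over the subsets of $\{1,\dots,m-1\}$, then all $f_K$ and $f_{K,j}$ are zero.

*The linear system.* Consider the following equations for $v\in V$, for all such $K$, all $j\in K$, and all $\Theta$ in a basis of $\mathcal E$:
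$$\Theta(u_Kv)=0,\qquad\Theta^*(u_Kv)=0,\qquad\Theta(u_j'u_{K\setminus j}\,v)=\lambda_{K\cup\{m\},j}(\Theta). \tag{9}$$
Denote the vector of left-hand sides by $\Psi(v)$. A finite linear system is solvable if every linear relation among its left-hand sides also holds among its right-hand sides.

A relation among the left-hand sides of (9) says that a functional
$$\Xi=\sum_K\Big\{u_K\Theta_K+\sum_{j\in K}u_j'u_{K\setminus j}\,\Theta_{K,j}\Big\},\qquad\Theta_K\in\mathcal E^+,\quad\Theta_{K,j}\in\mathcal E,$$
vanishes on $V$. Then $(\xi-1)^2\Xi=0$, so $\pi(\Xi)=0$. Each coordinate of this equation has the form (8). Hence $\pi(\Theta_{K,j})=0$, and every $\Theta_{K,j}$ is degenerate. The corresponding combination of right-hand sides is
$$\sum_K\sum_{j\in K}\lambda_{K\cup\{m\},j}(\Theta_{K,j})=0.$$
Thus (9) is solvable.

*A generic solution.* Take $D$ so large that $\Psi(V)$ is attained on polynomials of degree less than $D$. Increase $D$ until the affine space of solutions of (9) of degree at most $D$ has dimension greater than $3\dim F_{m-1}+1$. The coefficient of $\xi^D$ takes all real values on this space, so it is positive on a nonempty relatively open set.

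Call $v$ bad if $f_0+f_1v+f_2v'=0$ for some nonzero triple $(f_0,f_1,f_2)\in F_{m-1}^3$. For a fixed nonzero triple, the polynomial solutions $v$ form an empty set or an affine space of dimension at most one. The bad polynomials of degree at most $D$ therefore form a semialgebraic set of dimension at most $3\dim F_{m-1}+1$. We can thus choose a solution $v$ of (9) that has degree $D$, has a positive leading coefficient, and is not bad.

*The source.* Lemma 1 gives an $\varepsilon$-close source with $\Psi(u_m)=\tau_m\Psi(v)$ and with $u_m/\tau_m$ arbitrarily near $v$. Among polynomials of bounded degree, not being bad is an open condition, and it is invariant under rescaling. So (7) is direct for small $\tau_m$.

For $J=K\cup\{m\}$ we now have (6), except possibly for $j=m$. That case follows from
$$\sum_{j\in J}\Theta(u_j'u_{J\setminus j})=\Theta^*(u_J)=0\qquad\text{and}\qquad\sum_{j\in J}\lambda_{J,j}=0.$$
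This completes step $m$. *Q.E.D.*

We can now prove the main result.

**Theorem 2** *Let $w$ be a weight, and consider the pair $\operatorname{cov}$ and $\mathbf S_w$.*

*(a) Suppose that $w$ is not an exponential polynomial. For each $I\subset\{1,\dots,n\}$ with $|I|\ge2$, let $\mathbf e^I\in\mathbb R^I$ be any vector whose entries sum to zero. Then, for every $\varepsilon>0$, there are $\varepsilon$-close sources $z_1,\dots,z_n$, non-normal and with distinct laws, and numbers $\tau_I>0$, such that*
$$d_j(\mathbf z_I)=\delta_{|I|}+\tau_I\,e^I_j\qquad\text{for all such } I \text{ and all } j\in I.$$
*In particular, any assignment of orders to the subsets, with or without ties, is realized.*

*(b) Suppose that $w$ is an exponential polynomial. Then, for all large $n$, some assignment of strict orders to the two-element subsets is not realized by any sources.*

**Proof** (a) Let $\mathcal E$ be spanned by $\Lambda_4,\dots,\Lambda_{n+4}$. By Lemma 2(b), these functionals form a basis, and zero is the only degenerate element of $\mathcal E$. For $|J|\ge2$ define
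$$\lambda_{J,j}(\Lambda_q)=\begin{cases}e^J_j/2,&q=|J|+4,\\0,&\text{otherwise,}\end{cases}$$
and put $\lambda_{J,j}=0$ when $|J|=1$. Take the sources given by Lemma 3. For $|I|=p$, formula (3) reads
$$d_j(\mathbf z_I)=\sum_{J\subset I}\Lambda_{p+2}(u_J)+2\sum_{J:\ j\in J\subset I}\Lambda_{p+4}(u_j'u_{J\setminus j}). \tag{10}$$
By (6), only $J=\emptyset$ contributes to the first sum, and only $J=I$ contributes to the second. Their values are $\delta_p$ and $\tau_{\max I}\,e_j^I$.

(b) The translates of $w$ span a finite-dimensional space. Hence $w(t_1+t_2)=\sum_{i=1}^rg_i(t_1)h_i(t_2)$ for some real, polynomially bounded functions $g_i$ and $h_i$. By (2), the difference of the two eigenvalues for a pair of sources is a quadratic polynomial in the $4r$ numbers
$$\mathrm Eg_i(U),\quad \mathrm E[Ug_i(U)],\quad \mathrm Eh_i(U),\quad \mathrm E[Uh_i(U)]$$
attached to each source.

Warren (1968) proved that $M$ real polynomials of degree at most $D$ in $\nu\le M$ variables have at most $(4eDM/\nu)^\nu$ sign patterns without zeros. Here $M=n(n-1)/2$, $D=2$ and $\nu=4rn$. So at most $\exp\{O(n\log n)\}$ of the $2^{n(n-1)/2}$ assignments occur. *Q.E.D.*

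Theorem 2(a) also concerns identifiability. A family of sources may have distinct eigenvalues on every proper subset and equal eigenvalues on the full set, or the other way round. Pure normal noise is enough to produce similar effects.

**Corollary 1** *Suppose that the weight $w$ is not an exponential polynomial, and let $\sigma_0,\dots,\sigma_{k_0}\in\{-1,0,1\}$. For every $\varepsilon>0$ there are non-normal $\varepsilon$-close sources $z_1,z_2$ and a $\tau>0$ with the following property. When $k\le k_0$ normal sources are added, their eigenvalues equal $\delta_{k+2}$, while*
$$d_1=\delta_{k+2}+\tau\sigma_k,\qquad d_2=\delta_{k+2}-\tau\sigma_k .$$

**Proof** Apply Lemma 3 with $n=2$ and $\mathcal E$ spanned by $\Lambda_4,\dots,\Lambda_{k_0+6}$. For $J=\{1,2\}$, put
$$\lambda_{J,1}(\Lambda_{k+6})=-\lambda_{J,2}(\Lambda_{k+6})=\sigma_k/2,\qquad 0\le k\le k_0,$$
and let all other values on the basis be zero. Now use (10), noting that the added sources have symbol zero. *Q.E.D.*

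**Remark 1** *Theorems 1 and 2 and Corollary 1 also hold for the unsymmetrized matrix, in which $\mathbf y$ is replaced by $\mathbf x-\mathrm E\mathbf x$, provided that the sources are restricted to be symmetric. The symbol is then linear in $a$, and the proofs apply with $\mathcal Q=0$.*

### 3.3 Fully Iterated M-Functionals

Fix $p\ge2$. An *M-weight* is a function $w(t)=\psi(t)/t$, where $\psi\ge0$ is nondecreasing, Lipschitz and piecewise continuously differentiable, with $\mathrm E\psi(\chi^2_p)=p$. The last condition fixes the scale at the normal model. The corresponding symmetrized M-functional solves
$$\mathbf S=\mathrm E\left[w(\mathbf y'\mathbf S^{-1}\mathbf y)\,\mathbf y\mathbf y'\right]. \tag{11}$$
We assume that the solution is unique at the distributions considered, up to a factor if $\psi$ is constant. See Sirkiä et al. (2007) and Dümbgen et al. (2015) for conditions.

The choice $\psi(t)=t$ gives the covariance matrix, and $\psi=p$ gives the matrix of Dümbgen (1998). The Huber and $t$ functionals are included after rescaling. With $R\sim\chi^2_p$, put
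$$\gamma(w)=1+\frac{2\,\mathrm E[R^2w'(R)]}{p(p+2)}.$$
Since $t^2w'=t\psi'-\psi\ge-\psi$, we have $\gamma(w)\ge p/(p+2)$.

**Theorem 3** *Let $\mathbf S_1$ and $\mathbf S_2$ be symmetrized M-functionals in dimension $p$, with M-weights $w_1$ and $w_2$. Suppose that*
$$w_*=w_2/\gamma(w_2)-w_1/\gamma(w_1)$$
*is not an exponential polynomial. Prescribe a strict order on each $p$-element subset of $\{1,\dots,n\}$. Then, for every $\varepsilon>0$, there are $\varepsilon$-close sources that realize all these orders.*

*The condition on $w_*$ holds if $\mathbf S_1=\operatorname{cov}$ and $\psi_2$ is bounded. It also holds if $\mathbf S_1$ is Dümbgen's matrix and $w_2$ is bounded.*

**Proof** Represent the prescribed orders by vectors $\mathbf e^I$ with distinct entries that sum to zero. Let $\mathcal E$ be spanned by $\Lambda^{w_i}_{p+2}$ and $\Lambda^{w_i}_{p+4}$, $i=1,2$. By Lemma 2, $\Lambda^{w_*}_{p+4}$ is not degenerate. So there is a linear form $\lambda$ on $\mathcal E$ that vanishes on the degenerate elements and satisfies $2\lambda(\Lambda_{p+4}^{w_*})=1$. Put $b_i=2\lambda(\Lambda^{w_i}_{p+4})$. Then
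$$b_2/\gamma(w_2)-b_1/\gamma(w_1)=1. \tag{12}$$
Apply Lemma 3 with $\lambda_{J,j}=e^J_j\lambda$ for $|J|=p$, and with $\lambda_{J,j}=0$ otherwise. The numbers $b_i$ do not depend on $\varepsilon$, which we shall let tend to zero.

Fix $I$ with $|I|=p$, write $\tau=\tau_{\max I}$, and let $w=w_i$. By sign symmetry, the matrix $\operatorname{diag}(e^{\theta_j})$ solves (11) at $\mathbf z_I$ exactly when
$$\Phi_j(\boldsymbol\theta):=\mathrm E\Big[w\Big(\sum_{l\in I}e^{-\theta_l}U_l\Big)e^{-\theta_j}U_j\Big]-1=0,\qquad j\in I.$$
For an M-weight, $\delta_p=1$. Hence (6) and (10) give $\Phi(\mathbf 0)=\tau b_i\mathbf e^I$.

Put $Y_j=e^{-\theta_j}U_j$ and $Y=\sum_jY_j$. The negative Jacobian of $\Phi$ has entries
$$M_{jk}(\boldsymbol\theta)=\mathrm E[w'(Y)Y_jY_k]+1_{\{j=k\}}\mathrm E[w(Y)Y_j].$$
The integrands are bounded by a constant times $1+Y$. As $\varepsilon\to0$, the density of two independent copies of $\mathbf z_I$, taken relative to the normal law, tends to one in $L^2$. By Cauchy–Schwarz and dominated convergence, $\mathbf M(\boldsymbol\theta)$ therefore tends, as $(\varepsilon,\boldsymbol\theta)\to0$, to its value at the normal model,
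$$\mathbf M_0=\gamma(w)\,\mathbf I+\frac{\mathrm E[R^2w'(R)]}{p(p+2)}\,\mathbf 1\mathbf 1'.$$

This matrix multiplies zero-sum vectors by $\gamma(w)>0$. It multiplies $\mathbf 1$ by $\mathrm E[R\psi'(R)]/p$, which is positive unless $\psi$ is constant. If $\psi$ is constant, then $\sum_j\Phi_j\equiv0$, and we restrict $\boldsymbol\theta$ to the zero-sum subspace.

In either case the map $\boldsymbol\theta\mapsto\boldsymbol\theta+\mathbf M_0^{-1}\Phi(\boldsymbol\theta)$ sends a ball of radius $C\tau$ about the origin into itself, for a fixed $C$ and small $\varepsilon$. Its Lipschitz constant there tends to zero with $\varepsilon$. Its fixed point is
$$\boldsymbol\theta^{(i)}=\tau b_i\,\mathbf e^I/\gamma(w_i)+o(\tau).$$
By (12), up to an additive constant that does not depend on $j$,
$$\log d_j(\mathbf z_I)=\theta_j^{(2)}-\theta_j^{(1)}=\tau\{e^I_j+o(1)\}.$$
There are finitely many sets $I$, so all the prescribed orders hold when $\varepsilon$ is small.

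It remains to check the two special cases. If $w_1=1$ and $\psi_2$ is bounded, then $w_2(t)\sim c/t$ at infinity with $c>0$. An exponential polynomial that tends to zero does so exponentially, so neither $w_2$ nor $w_*$ is one. If $w_1=p/t$ and $w_2$ is bounded, then $w_*$ is unbounded near zero, which again excludes an exponential polynomial. *Q.E.D.*

### 3.4 Discussion

The identification theorem of Oja et al. (2006) is unaffected by these results. What changes is the meaning of the order. Their interpretation is exact for the fourth-moment pair of their second example. For the pair in their first example, the order is in general a property of the whole family of sources.

The reading of the eigenvalues as generalized kurtosis values was developed by Tyler et al. (2009). Radojičić and Nordhausen (2020) use it to separate non-normal signals from normal noise. Corollary 1 shows that, for weights that are not exponential polynomials, whether a signal has the same eigenvalue as the noise can depend on the number of noise components.

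The closest earlier cautions concern other effects. Nordhausen and Tyler (2015) show that unsymmetrized scatter matrices can have nonzero off-diagonal entries at independent components, and they recommend symmetrization. Our results concern the diagonal entries after symmetrization. Alashwali and Kent (2016) find counterintuitive behaviour in two-group mixtures when the two scatter matrices use different location measures, whereas our matrices use no location. Miettinen et al. (2015) show that the limiting variances of FOBI depend on the other sources, although its order does not. Eberl and Klar (2022) discuss the intransitivity of a univariate kurtosis ordering for asymmetric laws. We know of no earlier characterization of the scatter pairs that give a marginal order.

Definition 1 is modelled on the independence of irrelevant alternatives of Arrow (1951). The idea of prescribing a ranking on every subset comes from the dictionaries of voting paradoxes of Saari (1989), which Haunsperger (1992) carried over to the Kruskal–Wallis test. Here the eigenvalues are nonlinear in the source distributions, and the differences must remain differences of independent copies. Lemmas 1 and 3 deal with these two constraints. Lemma 2 is a version of Kronecker's theorem on Hankel matrices of finite rank.

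Theorems 1 and 2 concern one-step functionals paired with the covariance matrix. Theorem 3 gives only a sufficient condition, and we do not treat S-functionals or other minimization functionals. The constructions also give no lower bound on the eigenvalue gaps. The first example below shows that a reversal can occur for a familiar distribution.

## 4 Two Examples

### 4.1 Two Clusters in Normal Noise

Take $w(t)=1/t$, so that the eigenvalues sum to one. Let $z_1=\pm1$ with equal probabilities, and let $z_2,\dots,z_p$ be normal. Among all distributions, $z_1$ has the lowest classical kurtosis. It has no density, but (2) still applies. Here $U_1$ equals $0$ or $2$ with equal probabilities, so
$$d_1=\tfrac12\,G\big(\tfrac{p-1}{2}\big),\qquad G(\alpha)=\mathrm E\,\frac{2}{2+\chi^2_{2\alpha}}.$$
We have $G(\tfrac12)=e\sqrt\pi\operatorname{erfc}(1)\approx0.75787$. The value $G(1)\approx0.59635$ is the Euler–Gompertz constant. The recursion $G(\alpha+1)=\{1-G(\alpha)\}/\alpha$ then gives the following table.

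| $p$ | Two-point source | Each normal source |
|---|---|---|
| 2 | 0.3789 | 0.6211 |
| 3 | 0.2982 | 0.3509 |
| 4 | 0.2421 | 0.2526 |
| 5 | 0.2018 | 0.1995 |

With this pair, a large eigenvalue is read as low kurtosis. Yet the two-point source comes last in dimensions two, three and four, and first in dimension five. By bounded convergence, the same holds for an equal mixture of two normal distributions with a common variance and sufficiently separated means. Adding one coordinate of noise thus moves the cluster direction from one end of the spectrum to the other.

### 4.2 Breaking Ties with Noise

Keep $w(t)=1/t$. Since $1/t=\int_0^\infty e^{-st}\,ds$, formula (2) gives
$$d_j=\int_0^\infty\kappa_j(s)\prod_{l=1}^pL_l(s)\,ds. \tag{13}$$
Dürre et al. (2016) use a representation of this kind in the elliptical model.

Formula (13) explains the analogy with voting. Each $s$ ranks the sources by the marginal score $\kappa_j(s)$, and the sources present determine how much that ranking counts. If $\kappa_1\ge\kappa_2$ everywhere, then $d_1\ge d_2$ whatever the other sources are.

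The dependence on the other sources also has a use. Two sources with the same classical kurtosis always have the same FOBI eigenvalue. With Kendall's tau, ties can be broken by appending simulated normal coordinates to the data.

**Theorem 4** *Let $z_1,\dots,z_n$ be sources whose scaled differences $y_1,\dots,y_n$ have distinct, non-normal laws. Add $k\ge1$ normal sources, and use the pair $\operatorname{cov}$ and $\mathbf S_w$ with $w(t)=1/t$. Then $d_1,\dots,d_n$ are simple eigenvalues for all $k$ outside a set $\mathcal K$ with $\sum_{k\in\mathcal K}1/k<\infty$.*

**Proof** Let the index $0$ refer to one of the added sources, so that $\kappa_0(s)=1/(1+2s)$. For distinct $i,j\in\{0,\dots,n\}$, formula (13) gives
$$d_i-d_j=\int_0^\infty W(s)(1+2s)^{-k/2}\,ds,\qquad W=(\kappa_i-\kappa_j)\prod_{l=1}^nL_l .$$
The integral converges absolutely at $k=1$, because the eigenvalues are at most one. It therefore defines a bounded analytic function of complex $k$ on $\operatorname{Re}k>1$.

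If $W$ vanished identically, then $L_i=L_j$, and the symmetric variables $y_i$ and $y_j$ would have the same law. Hence $W\not\equiv0$. By uniqueness of the Laplace transform in the variable $\tfrac12\log(1+2s)$, the analytic function is not identically zero. The Blaschke condition for a half-plane then gives $\sum1/k<\infty$ over its positive integer zeros. Take the union of these sets over the finitely many pairs $(i,j)$. *Q.E.D.*

For every $k\notin\mathcal K$, the eigenvectors belonging to $d_1,\dots,d_n$ recover $z_1,\dots,z_n$ up to location, scale and sign. This is a statement about identification, and it makes no claim about sampling accuracy. The assumption of distinct laws cannot be dropped. If $y_i$ and $y_j$ have the same law, interchanging them preserves the law of $\mathbf y$, so $d_i=d_j$ for every pair of symmetrized scatter matrices.
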